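# Kernelised Bandits with an Unordered Spectrum: Minimax Regret and Free Adaptation to Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularity of a translation-invariant kernel is usually summarised by the decay rate of its Fourier transform. This summary says how large the eigenvalues are, and also which frequencies carry them. We ask what a bandit algorithm can do with the first piece of information alone. The reward lies in the RKHS of a periodic Matérn-$\nu$ kernel whose frequencies up to a bandwidth $W$ have been permuted in an unknown way. For large $W$, we prove that the minimax regret exponent is $\frac{2\nu+2d}{3\nu+2d}$, whereas $\frac{\nu+d}{2\nu+d}$ is achievable when the permutation is known. A single algorithm attains the new exponent for all $\nu$ at once. Adaptation to kernel regularity, which Liu and Singh (2023) proved impossible for the ordered spectrum, therefore becomes possible when less is known about the kernel. For $d=1$ we also find the exact exponent at moderate bandwidths.

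## 1 Introduction

In a kernelised bandit problem, a learner maximises an unknown function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations. The attainable regret is governed by the eigenvalues of the kernel. The standard algorithms, however, take the whole kernel as input.

Liu and Singh (2023) studied translation-invariant kernels whose Fourier decay rate is unknown. They showed that no algorithm is minimax optimal for two different rates. Their learner still knows that the spectrum is *ordered*: larger eigenvalues sit at lower frequencies. Translation invariance does not imply this. Spectral mixture kernels (Wilson and Adams, 2013), for example, are used because the important frequencies are not known in advance.

This suggests two questions. What is the regret if the eigenvalues are known but their frequencies are not? And is there then a further price for not knowing the decay rate?

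Our contributions are as follows.

1. We prove that an unknown ordering raises the regret exponent to $\frac{2\nu+2d}{3\nu+2d}$ at large bandwidths, for every $\nu>0$ and $d\ge1$. This exceeds $2/3$ however large $\nu$ is.
2. We match this exponent with one algorithm that knows neither $\nu$ nor the RKHS norm. The function classes are nested and their minimax rates differ polynomially, yet adaptation costs nothing in the exponent.
3. For $d=1$, we show that the ordering begins to matter exactly at bandwidth $T^{1/(2\nu+1)}$. From there up to $T^{(\nu+1)/(3\nu+1)}$, the problem has the regret exponent of a $W$-armed bandit.

**Table 1: Minimax regret exponents.**

| Permuted frequencies | Exponent of $T$ | Source |
|---|---|---|
| None | $\frac{\nu+d}{2\nu+d}$; adaptation to $\nu$ impossible ($d=1$) | Valko et al. (2013), Scarlett et al. (2017), Liu and Singh (2023) |
| Up to $T^w$, $w\le\frac{\nu+1}{3\nu+1}$, $d=1$ | $\max\{\frac{\nu+1}{2\nu+1},\frac{1+w}{2}\}$ | Theorem 3 |
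| Up to $W$, $\log T\ll\log W\le T^{o(1)}$ | $\frac{2\nu+2d}{3\nu+2d}$; adaptation to $\nu$ free | Theorem 2, Corollary 5 |

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 give the lower bounds and the adaptive algorithm. Section 6 relates them to the known impossibility result, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Related Work

**Kernelised bandits.** With a known kernel, regret $\tilde O(\sqrt{T\gamma_T})$ is achievable, where $\gamma_T$ is the maximum information gain (Valko et al., 2013). For uniformly bounded eigenfunctions, $\gamma_T$ can be bounded through the eigenvalues alone (Vakili et al., 2021). Lower bounds are due to Scarlett et al. (2017), Cai and Scarlett (2021) and, for general kernels, Ma and Scarlett (2026). Lee and Javidi (2025) relate Fourier decay to regret for isotropic kernels. In all of these works the kernel is given.

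**Adaptivity and model selection.** Locatelli and Carpentier (2018) and Hadiji (2019) established the polynomial cost of unknown Hölder smoothness. Liu and Singh (2023) did so for kernel regularity. They matched their bound with CORRAL (Agarwal et al., 2017), whose regret is polynomial in the number of candidate kernels. That number is far too large here. Kassraie et al. (2023) obtain logarithmic dependence on the number of finite-dimensional models, with a $T^{3/4}$ term.

**Sparse linear bandits.** The closest earlier result is that of Hao et al. (2020), sharpened by Jang et al. (2022). They construct action sets on which informative actions are expensive, so that explore-then-commit and its $T^{2/3}$ regret are optimal. This depends on the action set: on the hypercube, $\sqrt T$ regret is possible (Lattimore et al., 2015). We use their trade-off between information and regret, but we cannot choose the action set. The features are the complex exponentials, and the hard geometry must be built within the norm budget of the reward. For known $\nu$, our upper bound is essentially their explore-then-commit calculation.

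## 3 Problem Setting

**Problem formulation.** Let $\mathcal X=[0,1]^d$ with opposite faces identified. In round $t\le T$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=f(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The regret is
$$R_T=\sum_{t=1}^T\big(\max f-f(x_t)\big).$$
We write $e(t)=e^{2\pi it}$ and denote the Fourier coefficients of $f$ by $\hat f(\omega)$, $\omega\in\mathbb Z^d$.

**Kernels with an unordered spectrum.** For an integer $W\ge1$, let $\Omega_W=\{\omega:\|\omega\|_\infty\le W\}$. Let $\Sigma_W$ be the set of permutations $\sigma$ of $\mathbb Z^d$ that satisfy $\sigma(-\omega)=-\sigma(\omega)$ and fix every point outside $\Omega_W$. For $\nu>0$ and $m=\nu+d/2$, define a real kernel and its RKHS norm by
$$k_{\nu,\sigma}(x,x')=\sum_\omega\frac{e(\omega\cdot(x-x'))}{(1+\|\sigma(\omega)\|_2^2)^{m}},\qquad \|f\|_{\nu,\sigma}^2=\sum_\omega(1+\|\sigma(\omega)\|_2^2)^{m}|\hat f(\omega)|^2 .$$
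The identity permutation gives the periodic Matérn-$\nu$ kernel. All these kernels are translation invariant and have the same eigenvalues. We study the class
$$\mathcal F_\nu(W,B)=\{f\text{ real}:\ \|f\|_\infty\le1,\ \|f\|_{\nu,\sigma}\le B\text{ for some }\sigma\in\Sigma_W\}.$$
It grows with $W$ and shrinks with $\nu$. For fixed $B>0$, its minimax expected regret is denoted by $\mathcal R_T(\nu,W)$.

If $\sigma$ is known, the results of Valko et al. (2013) and Vakili et al. (2021), applied on a fine grid, give regret $T^{\frac{\nu+d}{2\nu+d}}$ up to powers of $\log(WT)$.

Throughout, we put
$$p=\frac d{\nu+d}\in(0,1),\qquad \rho=\rho_\nu=\frac2{3-p}=\frac{2\nu+2d}{3\nu+2d}.$$

## 4 Main Result: Lower Bounds for an Unordered Spectrum

### 4.1 Relation Between the RKHS Balls and Fourier Sparsity

A single Matérn ball is a Sobolev ball. The union over orderings behaves like an $\ell_p$ ball of Fourier coefficients. Define
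$$[f]_p=\sum_\omega|\hat f(\omega)|^p,\qquad S_f(\tau)=\sum_\omega\min\{|\hat f(\omega)|,\tau\}.$$

**Lemma 1.** *There is a constant $C=C(\nu,d)$ with the following properties.*

*(a) If $\|f\|_{\nu,\sigma}\le B$, then $S_f(\tau)\le CB^p\tau^{1-p}$ for all $\tau>0$.*

*(b) If $f$ is a real trigonometric polynomial with frequencies in $\Omega_W$, then $\|f\|_{\nu,\sigma}\le C[f]_p^{1/p}$ for some $\sigma\in\Sigma_W$.*

The proof is in Appendix A.1.

### 4.2 Lower Bound at Large Bandwidth

**Theorem 2.** *Fix $d\ge1$ and $\nu,B,\eta>0$. There is a finite $w=w(\nu,d,\eta)$ such that, for all sufficiently large $T$ and all $W\ge T^w$,*
$$\mathcal R_T(\nu,W)\ \ge\ T^{\frac{2\nu+2d}{3\nu+2d}-\eta}.$$

The learner in this theorem knows $\nu$, $B$ and $W$. The proof is in Appendix B.1.

#### 4.2.1 Proof Sketch

The reward is a known *penalty* plus many small unknown *gates*. The penalty uses few frequencies. It makes every action expensive except those that encode a vector $z$ over a finite field.

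Each gate also uses few frequencies, yet it equals $1$ on a tiny fraction of the encoded vectors and $0$ on the rest. Such gates exist because the norm of a field extension compresses many linear equations into one polynomial equation. Norms play a similar role in the graphs of Kollár et al. (1996).

We plant about $T^{p\rho/2}$ gates of height $T^{-\rho/2}$, all open at one secret vector. Cheap actions almost never open a gate. Expensive actions see each gate so faintly that only its low-order moments matter. By Bessel's inequality, these moments can single out very few secrets. This last step is borrowed from statistical-query lower bounds (Blum et al., 1994).

### 4.3 The Exact Exponent at Moderate Bandwidth

The value of $w$ in Theorem 2 is large. The cost of an unknown ordering appears much earlier.

**Theorem 3.** *Let $d=1$ and $W=\lceil T^w\rceil$, where $0<w\le\frac{\nu+1}{3\nu+1}$. Then*
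$$\mathcal R_T(\nu,W)=T^{\max\left\{\frac{\nu+1}{2\nu+1},\ \frac{1+w}2\right\}+o(1)}.$$

The proof is in Appendix B.2. It uses the integer points on a sphere, following Behrend (1946) and the matching-vector families of Dvir et al. (2011). Testing each tangent hyperplane digit by digit lets us fit almost $W$ hypotheses into bandwidth $W$.

## 5 Upper Bound of an Adaptive Algorithm

### 5.1 The Algorithm

The algorithm estimates $f$ by hard thresholding (Donoho and Johnstone, 1994). It stops exploring once the residual has small $L_2$ norm. It checks this by replicating observations, as in classical lack-of-fit tests, on the multi-scale schedule known as Levin's work investment strategy (Goldreich, 2014).

The inputs are $T\ge2$ and $W$. Put $\Omega=\Omega_{\max\{W,T\}}$ and $\ell=\log(T|\Omega|)$, and let $A$ be a large absolute constant. For $n=2^j\lceil T^{2/3}\rceil$, $j=0,1,\dots$, run the following phase with $\tau=n^{-1/2}$ and $u=\sqrt n/T$. The algorithm halts whenever the horizon is reached.

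1. **Estimate.** Play $\lceil A\ell n\rceil$ independent uniform points. For $\omega\in\Omega$, let $\tilde f(\omega)$ be the average of $y_te(-\omega\cdot x_t)$ over these rounds. Set
$$g(x)=\sum_{\omega\in\Omega:\ |\tilde f(\omega)|>2\tau}\tilde f(\omega)e(\omega\cdot x).$$
2. **Test.** For each level $\beta\in\{1,\frac12,\frac14,\dots\}$ with $\beta^2\ge u$, draw $\lceil A\ell\beta^2/u\rceil$ fresh uniform points. Play each of them $\lceil A\ell/\beta^2\rceil$ times. Flag a point if its average reward differs from $g$ by more than $4\beta$.
3. **Commit or continue.** If $\|g\|_\infty\le2$ and the flagged fraction is at most $2u/\beta^2$ at every level, play a maximiser of $g$ in all remaining rounds. Otherwise start the next phase.

### 5.2 Regret Guarantee

**Theorem 4.** *Let $f$ have an absolutely convergent Fourier series, with $\|f\|_\infty\le1$ and $|\hat f(\omega)|\le T^{-1/2}$ for $\omega\notin\Omega$. Then, for an absolute constant $C$,*
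$$\mathbb E[R_T]\le C\ell^3\inf_{n\ge T^{2/3}}\big\{n+T\,S_f(n^{-1/2})\big\}.$$

**Corollary 5.** *Simultaneously for all $\nu,B>0$, the algorithm satisfies*
$$\sup_{f\in\mathcal F_\nu(W,B)}\mathbb E[R_T]\le C(\nu,d,B)\,T^{\frac{2\nu+2d}{3\nu+2d}}\log^3(WT).$$
*If $\log W/\log T\to\infty$ and $\log W=T^{o(1)}$, then*
$$\mathcal R_T(\nu,W)=T^{\frac{2\nu+2d}{3\nu+2d}+o(1)}.$$
*In this regime the algorithm attains the minimax exponent for every $\nu$ and $B$.*

Both results are proved in Appendix B.3.

## 6 Connection with Adaptivity for an Ordered Spectrum

Take $d=1$ and half-integers $\nu_1<\nu_2$. Liu and Singh (2023) show, for suitable radii, that regret at most $\tilde R$ on the Matérn-$\nu_2$ ball forces regret $\Omega(T\tilde R^{-\nu_1/(\nu_1+1)})$ on the Matérn-$\nu_1$ ball. Their hard functions are smooth bumps supported in $[0,1]$, so the bound applies to our classes too.

If $W=\lceil T^w\rceil$ with $w<1/(2\nu_1+1)$, it still rules out adaptation. Indeed, by Theorem 3 the rough class keeps the exponent $\frac{\nu_1+1}{2\nu_1+1}$, while the smooth class has a smaller one.

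At large bandwidth, every class has minimax regret above $T^{2/3}$. For $\tilde R\ge T^{2/3}$, their bound is at most of order $T^{1-2\nu_1/(3\nu_1+3)}$. This is below $T^{\rho_{\nu_1}}$, so it no longer obstructs adaptation.

Informally, the larger classes create no new obstruction because detecting roughness is cheaper than exploiting it. A peak of height $\epsilon$ can be spread over about $s=\epsilon^{-d/\nu}$ frequencies. Locating it takes about $s^2/\epsilon^2$ expensive rounds. Its squared $L_2$ norm is at least about $\epsilon^2/s$, so noticing it takes only $s/\epsilon^2$ rounds. At the minimax accuracy $\epsilon=T^{-\nu/(3\nu+2d)}$, this is $T^{(2\nu+d)/(3\nu+2d)}<T^{2/3}$ rounds. Even the smoothest class can afford that test.

## 7 Discussion

Our results identify exponents of $T$ and leave subpolynomial factors open. For $d=1$ and fixed $w>\frac{\nu+1}{3\nu+1}$, they place the exponent between $\frac{2\nu+1}{3\nu+1}$ and $\frac{2\nu+2}{3\nu+2}$, and show that it tends to the latter as $w\to\infty$. We do not know its exact value in this range.

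The results concern periodic kernels, and continuous spectra on $\mathbb R^d$ would need a different estimator. The algorithm also enumerates $\Omega$, so its running time is not logarithmic in $W$.

## References

- Agarwal, Luo, Neyshabur, Schapire (2017). Corralling a band of bandit algorithms. COLT.
- Awerbuch, Kleinberg (2008). Online linear optimization and adaptive routing. JCSS.
- Behrend (1946). On sets of integers which contain no three terms in arithmetical progression. PNAS.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Cai, Scarlett (2021). On lower bounds for standard and robust Gaussian process bandit optimization. ICML.
- Donoho, Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. Biometrika.
- Dvir, Gopalan, Yekhanin (2011). Matching vector codes. SIAM J. Comput.
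- Goldreich (2014). On multiple input problems in property testing. RANDOM.
- Hadiji (2019). Polynomial cost of adaptation for X-armed bandits. NeurIPS.
- Hao, Lattimore, Wang (2020). High-dimensional sparse linear bandits. NeurIPS.
- Jang, Zhang, Jun (2022). PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. NeurIPS.
- Kassraie, Emmenegger, Krause, Pacchiano (2023). Anytime model selection in linear bandits. NeurIPS.
- Kollár, Rónyai, Szabó (1996). Norm-graphs and bipartite Turán numbers. Combinatorica.
- Lattimore, Crammer, Szepesvári (2015). Linear multi-resource allocation with semi-bandit feedback. NeurIPS.
- Lee, Javidi (2025). Consequences of kernel regularity for bandit optimization. arXiv:2512.05957.
- Liu, Singh (2023). Adaptation to misspecified kernel regularity in kernelised bandits. AISTATS.
- Liu, Wang, Singh (2021). Smooth bandit optimization: generalization to Hölder space. AISTATS.
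- Locatelli, Carpentier (2018). Adaptivity to smoothness in X-armed bandits. COLT.
- Ma, Scarlett (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Scarlett, Bogunovic, Cevher (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.
- Vakili, Khezeli, Picheny (2021). On information gain and regret bounds in Gaussian process bandits. AISTATS.
- Valko, Korda, Munos, Flaounas, Cristianini (2013). Finite-time analysis of kernelised contextual bandits. UAI.
- Wilson, Adams (2013). Gaussian process kernels for pattern discovery and extrapolation. ICML.

## A Auxiliary

### A.1 Proof of Lemma 1

(a) For $K\ge1$, split the sum according to whether $\|\sigma(\omega)\|_2\le K$. Counting the first part and applying Cauchy–Schwarz to the second gives
$$S_f(\tau)\le C(K^d\tau+BK^{-\nu}).$$
If $\tau\le B$, take $K=(B/\tau)^{1/(\nu+d)}$. If $\tau>B$, use $S_f(\tau)\le\sum_\omega|\hat f(\omega)|\le CB$.

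(b) List the pairs $\{\pm\omega\}\subset\Omega_W\setminus\{0\}$ twice: first by decreasing $|\hat f|$, then by increasing Euclidean norm. Let $\sigma$ map the first list to the second. The $j$-th pair of the second list has norm at most $Cj^{1/d}$.

The $j$-th modulus $a_j$ of the first list satisfies $a_j\le([f]_p/j)^{1/p}$. Since $2m/d=(2-p)/p$,
$$j^{2m/d}a_j^2\le[f]_p^{(2-p)/p}a_j^p.$$
Sum over $j$ and add $|\hat f(0)|^2\le[f]_p^{2/p}$. ∎

### A.2 Trigonometric Polynomials

Since $p\le1$, the functional $[\cdot]_p$ is subadditive and submultiplicative, and $\|g\|_\infty\le[g]_p^{1/p}$. A trigonometric polynomial with at most $J$ frequencies satisfies $[g]_p\le J\|g\|_\infty^p$. In one variable, Bernstein's inequality states that $\|g'\|_\infty\le2\pi\deg(g)\|g\|_\infty$.

The normalised Fejér kernel is
$$F_q(t)=\Big(\frac{\sin\pi qt}{q\sin\pi t}\Big)^2=\sum_{|j|<q}\frac{q-|j|}{q^2}\,e(jt).$$
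It takes values in $[0,1]$ and satisfies $|F_q'|\le2\pi q$. Moreover, for integers $j$,
$$F_q(j/q)=\mathbf 1\{q\mid j\},\qquad\sum_{\alpha=0}^{q-1}F_q(t-\alpha/q)=1,\qquad F_q(t)\ge\frac4{\pi^2}\ \text{ for }|t|\le\frac1{2q}.$$

## B Proofs of Results

Auxiliary notation is local to each subsection. In B.1 and B.2, $T$ is sufficiently large, and $C$ may depend on all parameters that are fixed as $T$ grows. We write $\mathbb T=\mathbb R/\mathbb Z$.

### B.1 Proof of Theorem 2

Fix an integer
$$c>\max\Big\{\frac{24}{p\eta},\ \frac{36}{p(1-p)}\Big\}.$$
By Bertrand's postulate, choose a prime $q\in[T^{3/c},2T^{3/c}]$. Put $Q=q^c\in[T^3,2^cT^3]$, $n=2c^2$ and $Z=\mathbb F_q^n$. Then $|Z|\ge T^{6c}$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and write $F=F_q$.

**Function Construction Part I: the penalty.** Let $M$ be the number of monomials in $n$ variables with degree between $1$ and $c$. It depends only on $c$. Encode $z\in Z$ by the vector $u(z)\in\mathbb F_q^M$ of the values of these monomials. The encoding is injective.

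For each monomial $\mu$ of degree at least two, fix a factorisation $\mu=\mu'\mu''$ into nonconstant monomials. By induction on the degree, $u\in\mathbb F_q^M$ is a codeword exactly when $u_\mu=u_{\mu'}u_{\mu''}$ for all such $\mu$. For $\theta\in\mathbb T^M$, define
$$P(\theta)=\sum_\mu\sin^2(\pi q\theta_\mu)+\sum_{\deg\mu\ge2}\ \sum_{\substack{\alpha,\beta,\gamma\in\mathbb F_q\\ \alpha\ne\beta\gamma}}F\big(\theta_\mu-\tfrac\alpha q\big)F\big(\theta_{\mu'}-\tfrac\beta q\big)F\big(\theta_{\mu''}-\tfrac\gamma q\big).$$
By Appendix A.2, $0\le P\le2M$ and $P(u(z)/q)=0$. Also, $P$ has at most $Cq^3$ frequencies.

Round each coordinate of $\theta$ to a nearest multiple of $1/q$, breaking ties by a fixed rule. If the result is $u(z)/q$, we say that $\theta$ *decodes to* $z$.

**Function Construction Part II: the gates.** For $v\in V=\mathbb F_Q^{n+1}$, let
$$h_v(z)=v_0+\sum_{i=1}^nv_iz_i\in\mathbb F_Q.$$
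If $z\ne z'$, the vectors $(1,z)$ and $(1,z')$ are linearly independent over $\mathbb F_Q$. Hence, for uniform $v$,
$$h_v(z)\text{ and }h_v(z')\text{ are independent and uniform.}\tag{1}$$

The field norm $\mathrm N:\mathbb F_Q\to\mathbb F_q$ is the determinant of multiplication. It is a polynomial of degree $c$ in the $\mathbb F_q$-coordinates, and it vanishes only at $0$. There are therefore $b_v\in\mathbb F_q$ and $l_v\in\mathbb F_q^M$ such that
$$\mathrm N(h_v(z))=b_v+\langle l_v,u(z)\rangle\qquad\text{for all }z.$$
Define the gate $G_v(\theta)=F(b_v/q+\langle l_v,\theta\rangle)$. It takes values in $[0,1]$, has at most $2q$ frequencies, and satisfies
$$G_v(u(z)/q)=\mathbf 1\{h_v(z)=0\}.$$
We say that $\theta$ *opens* $v$ if it decodes to some $z$ with $h_v(z)=0$.

**Lemma 6.** *Let $K=16Mq^2$. If $\theta$ does not open $v$, then $G_v(\theta)^2\le KP(\theta)$.*

*Proof.* Suppose that $\theta$ does not decode. Its rounding violates a constraint, so $P(\theta)\ge(4/\pi^2)^3>1/16$. The claim follows from $G_v\le1$.

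Otherwise $\theta=u(z)/q+\delta$ with $\|\delta\|_\infty\le1/(2q)$ and $G_v(u(z)/q)=0$. Then
$$G_v(\theta)\le2\pi q^2\sum_\mu|\delta_\mu|\le\pi q\sum_\mu|\sin(\pi q\theta_\mu)|\le\pi q\sqrt{MP(\theta)}.\qquad∎$$

**Function Construction Part III: the rewards.** Number the monomials $1,\dots,M$ and put $L=q^2Q$. Map $\mathcal X$ into $\mathbb T^M$ using the first coordinate $x^{(1)}$:
$$\theta(x)=\big(L^{j-1}x^{(1)}\big)_{j\le M}.$$
Set
$$a=T^{-\rho/2},\qquad s=\lfloor a^{-p}q^{-2}\rfloor,\qquad\epsilon=sa,\qquad\lambda=q^{-4/p},\qquad H=\frac{T^\rho}{Kq^2}.$$
Since $\rho\ge2/3$, the choice of $c$ gives $a^{-p}q^{-2}\ge T^{p/3-6/c}/4\to\infty$. It also gives $\epsilon K/\lambda\le CT^{12/(pc)-(1-p)/3}\to0$. Together with $Ta^{1-p}=T^\rho$, this yields
$$1\le s\le\sqrt T,\qquad\frac{\epsilon K}\lambda\le\frac12,\qquad\epsilon T\ge\frac{T^\rho}{2q^2}.\tag{2}$$

For $v_1,\dots,v_s\in V$, define
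$$f(x)=-\lambda P(\theta(x))+a\sum_{i=1}^sG_{v_i}(\theta(x)).$$
Both $P$ and $G_v$ have degree at most $q^2$ in each variable. The frequencies of $f$ are thus bounded by $L^M\le T^{4M}$. Moreover,
$$[f]_p\le C(\lambda^pq^3+sqa^p)\le C/q.$$
By Lemma 1(b), $f\in\mathcal F_\nu(W,B)$ whenever $W\ge T^{4M}$. We take $w=4M$.

The *planted prior* draws $z$ uniformly from $Z$. It then draws $v_1,\dots,v_s$ independently and uniformly from $\{v:h_v(z)=0\}$. Relative to the uniform law on $V$, each $v_i$ has density $1+\phi_z$, where
$$\phi_z(v)=Q\,\mathbf 1\{h_v(z)=0\}-1.$$
By (1), the functions $\phi_z$ are orthogonal under the uniform law, with mean zero and squared norm $Q-1$.

Consider a point with $x^{(1)}=\sum_ju_j(z)/(qL^{j-1})$. Since $q\mid L$, its image $\theta(x)$ is within $2/L$ of $u(z)/q$ in each coordinate. By Bernstein's inequality, $P$ and $G_v$ are $Cq^2$-Lipschitz. Under the planted prior, therefore,
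$$\max f\ge\epsilon-C/Q\ge3\epsilon/4.$$
If $\theta(x)$ opens none of the $v_i$, then Lemma 6 and (2) give
$$f(x)\le-\lambda P+\epsilon\sqrt{KP}\le-\frac{\lambda P}2+\frac{\epsilon^2K}{2\lambda}\le-\frac{\lambda P}2+\frac\epsilon4.$$
For such an action,
$$\max f-f(x)\ge\tfrac12\big(\epsilon+\lambda P(\theta(x))\big).\tag{3}$$

**A censored game.** Fix an algorithm, and write $\theta_t=\theta(x_t)$ and $P_t=P(\theta_t)$. Let $\tilde G_v(\theta)$ equal $0$ if $\theta$ opens $v$, and $G_v(\theta)$ otherwise. Below, $\mathbb E_v$ averages over uniform $v$ with the history held fixed.

Call $z$ *exposed at time $t$* if either of the following holds:

- some $\theta_r$ with $r\le t$ decodes to $z$;
- for some $1\le j\le2c$ and $r_1,\dots,r_j\le t$, not necessarily distinct,
$$\Big|\mathbb E_v\Big[\phi_z(v)\prod_{i\le j}\tilde G_v(\theta_{r_i})\Big]\Big|>T^{-c-3}.$$

By Bessel's inequality, each product exposes at most $QT^{2c+6}$ elements of $Z$. Hence every sequence of $T$ actions exposes at most
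$$T+2cT^{2c}\cdot QT^{2c+6}\le CT^{4c+9}=o(|Z|)\tag{4}$$
elements.

Let $\chi_t=1$ if $P_1+\dots+P_t\le H$ and $z$ is not exposed at time $t$. Let $\chi_t=0$ otherwise. In the *censored game*, the algorithm receives
$$y_t=-\lambda P_t+\sum_{i=1}^sg_t(v_i)+\xi_t,\qquad g_t(v)=a\chi_t\tilde G_v(\theta_t).$$
For fixed $z$ and $v$, the quantity $g_t(v)$ is a function of $x_1,\dots,x_t$. By Lemma 6, every action sequence satisfies
$$\sum_tg_t(v)^2\le a^2KH=q^{-2}.\tag{5}$$

**Lemma 7.** *In the censored game under the planted prior, with probability $1-o(1)$, the secret $z$ is never exposed and none of $v_1,\dots,v_s$ is opened.*

*Proof.* Fix $z$, an index $i$, and all gates other than $v_i$. Let $\mathbb P_0$ be the law of the history when the term $g_t(v_i)$ is deleted. Let $\xi_t$ denote the noise under $\mathbb P_0$, viewed as a function of the history. The law with $v_i=v$ has density $e^{X_v}$ with respect to $\mathbb P_0$, where
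$$X_v=\sum_t\big(g_t(v)\xi_t-\tfrac12g_t(v)^2\big).$$
By (5), the martingale $\sum_tg_t(v)\xi_t$ is sub-Gaussian with variance proxy $q^{-2}$. Therefore
$$\mathbb E_0\,e^{2X_v}\le C,\qquad\mathbb E_0\big[|X_v|^ce^{|X_v|}\big]\le Cq^{-c}\le CT^{-3}.\tag{6}$$

*Step 1: replacing one gate.* Compare the laws of the history when $v_i$ is planted and when it is uniform. Their total variation distance is
$$\tfrac12\,\mathbb E_0\big|\mathbb E_v[\phi_z(v)e^{X_v}]\big|.$$
Expand the exponential to order $c-1$. The constant term contributes zero.

For $1\le k<c$, the power $X_v^k$ is a linear combination of products of at most $2k$ factors $\tilde G_v(\theta_t)$, all at times with $\chi_t=1$. The coefficients do not depend on $v$. Their absolute values sum to at most $(\sum_t(|\xi_t|+1))^k$. Since $z$ is not exposed at the latest time in any such product,
$$\mathbb E_0\big|\mathbb E_v[\phi_zX_v^k]\big|\le T^{-c-3}\,\mathbb E_0\Big(\sum_t(|\xi_t|+1)\Big)^k\le CT^{-3}.$$
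The Taylor remainder contributes at most $CT^{-3}$, by (6) and $\mathbb E_v|\phi_z|\le2$. The distance is thus at most $CT^{-3}$, uniformly in $z$ and the other gates.

*Step 2: exposure.* Replace the planted gates by uniform ones, one at a time. By Step 1 and convexity of total variation, the probability that $z$ is exposed changes by at most $CsT^{-3}=o(1)$.

With uniform gates, consider also the game in which the exposure condition is dropped from $\chi_t$. The two games choose the same actions up to and including the first exposure. They therefore have the same probability of exposure. The second game does not depend on $z$, so (4) shows that this probability, averaged over $z$, is $o(1)$.

*Step 3: opening.* Return to planted gates. Let $O_i$ be the event that some $\theta_t$ decodes to a vector $z'\ne z$ with $h_{v_i}(z')=0$. If the history is drawn from $\mathbb P_0$ independently of $v_i$, then $O_i$ has probability at most $T/Q$, by (1).

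The true joint law has density $e^{X_{v_i}}$ with respect to this product law. Cauchy–Schwarz and (6) give
$$\mathbb P(O_i)\le C\sqrt{T/Q}\le C/T.$$
The union over $i\le s\le\sqrt T$ has probability $o(1)$. Finally, an action that decodes to $z$ itself exposes $z$, and is covered by Step 2. ∎

**Lower Bounding Cumulative Regret.** Run the real and censored games with the same randomness. Let $t_*$ be the first round with $P_1+\dots+P_{t_*}>H$, or $T$ if there is none.

On the event of Lemma 7, the rewards agree before round $t_*$, so the actions agree through round $t_*$. None of these actions opens a gate. By (3), the real regret is then at least $\frac12\min\{\lambda H,\epsilon T\}$. Averaging over the prior and using (2),
$$\mathbb E[R_T]\ge\tfrac14\min\{\lambda H,\epsilon T\}\ge\frac{T^\rho q^{-8/p}}C\ge\frac{T^{\rho-24/(pc)}}C\ge T^{\rho-\eta}.\qquad∎$$

### B.2 Proof of Theorem 3

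**Upper bound.** We use local polynomial approximation, as in Liu et al. (2021), together with phased elimination. Fix a small $\eta>0$, and put
$$W'=\max\{W,\lceil T^{1/(2\nu+1)}\rceil\},\qquad N=\lceil W'T^\eta\rceil,\qquad J=\lceil1/\eta\rceil.$$
By Cauchy–Schwarz, the frequencies beyond $W'$ contribute at most $CW'^{-\nu}\le C\sqrt{W'/T}$ to $f$ in sup norm.

Split the circle into $N$ equal intervals. By Bernstein's inequality and Taylor's theorem, on each interval the remaining part of $f$ is within $C(W'/N)^J\le C/T$ of a polynomial of degree less than $J$. The total approximation error is $o(\sqrt{N/T})$.

Run phases with accuracies $\Delta=1,\frac12,\dots$, as long as $\Delta\ge\sqrt{N/T}$. In each interval, choose a barycentric spanner of the surviving points (Awerbuch and Kleinberg, 2008). This is a set of at most $J$ survivors whose vectors $(1,x,\dots,x^{J-1})$ represent those of all survivors with coefficients in $[-1,1]$.

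Play each spanner point $\lceil C\Delta^{-2}\log T\rceil$ times and extrapolate with these coefficients. With probability at least $1-1/T$, the estimates in every phase are within $\Delta$ of $f$. Discard the points whose estimate is more than $2\Delta$ below the largest estimate.

A maximiser of $f$ always survives, and all survivors have gap at most $4\Delta$. A phase therefore costs at most $CN\Delta^{-1}\log T$. After the last phase, play any survivor. The total regret is at most $C\sqrt{NT}\log T$. Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** The class contains the ordinary Matérn instances made of disjoint bumps. These give the bound $\Omega(T^{(\nu+1)/(2\nu+1)})$ (Cai and Scarlett, 2021). It remains to treat $w>1/(2\nu+1)$.

Put $\epsilon_0=\sqrt{W/T}$, and let $s$ be a power of two within a factor $2$ of $\epsilon_0^{-1/\nu}$. Since $w>1/(2\nu+1)$, the ratio $W/s$ grows as a positive power of $T$. Since $(1-p)/p=\nu$ and $w\le(\nu+1)/(3\nu+1)$,
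$$\epsilon_0^ps^{1-p}\le C,\qquad s/\epsilon_0^2\ge\epsilon_0T/C.\tag{7}$$

*Coordinates.* Fix an integer $c\ge4$, and set
$$n=c^2,\qquad b=\big\lfloor(W/s)^{1/((c+2)(n+5))}\big\rfloor,\qquad q=b^{c+2}.$$
Then $sq^{n+5}\le W\le Csq^{n+5}$ and $q\le T^{1/c^2}$.

Let $q_0=s$ and $q_i=n!(q+i)+1$ for $1\le i\le n$. These numbers are pairwise coprime. Indeed, a common prime factor of two of them is at most $n$, whereas $q_i\equiv1\pmod{n!}$ for $i\ge1$.

Put $\Pi=\prod_{i=0}^nq_i$ and $\theta_i(x)=(\Pi/q_i)x\in\mathbb T$. By the Chinese remainder theorem, every tuple $(j_i/q_i)_{i=0}^n$ is attained by some $x$. Write $\theta=(\theta_1,\dots,\theta_n)$.

*The sphere.* Apply the pigeonhole principle to integer vectors with entries in $[0,b^c/\sqrt n)$. There is an integer $r<b^{2c}$ such that
$$\mathcal A=\{a\in\mathbb Z_{\ge0}^n:\|a\|_2^2=r\}\quad\text{satisfies}\quad|\mathcal A|\ge b^{c(n-2)}/C\ge q^{n-2c-2}/C.$$
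Also $|\mathcal A|\le q^n\le T$. Let $\vartheta_a=(a_i/q_i)_{i=1}^n$, and define
$$P(\theta)=\sum_{i=1}^n\sin^2(\pi q_i\theta_i)+\Big(\sum_{i=1}^n\psi_i(\theta_i)-r\Big)^2,\qquad\psi_i(t)=\sum_{\alpha=0}^{q_i-1}\alpha^2F_{q_i}\big(t-\tfrac\alpha{q_i}\big).$$
Then $P(\vartheta_a)=0$ and $0\le P\le Cq^4$. Also, $P$ has at most $Cq^2$ frequencies.

Call an action *cheap* if $P\le q^{-6}$. For a cheap action, each $\theta_i$ is within $q^{-4}$ of some $a_i/q_i$ with $0\le a_i<q_i$. Each $\psi_i$ is $Cq^3$-Lipschitz, so $|\|a\|_2^2-r|\le C/q<1$. Thus $\theta$ is within $q^{-4}$ of $\vartheta_a$ for some $a\in\mathcal A$.

*The gates.* Write $a\in\mathcal A$ in base $b$ as $a=\sum_{j=0}^{c-1}b^ja^{(j)}$, with $a^{(j)}\in\{0,\dots,b-1\}^n$. Define
$$G_a(\theta)=\prod_{j=0}^{c-1}\cos^{2q^3}\big(\pi\langle a^{(j)},\theta-\vartheta_a\rangle\big).$$
Clearly $G_a(\vartheta_a)=1$. For $a'\ne a$ in $\mathcal A$, we have $\langle a,a'-a\rangle=-\frac12\|a-a'\|_2^2\ne0$. Hence some integer $I=\langle a^{(j)},a'-a\rangle$ is nonzero, and $|I|\le nq/b$.

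If $\theta$ is within $q^{-4}$ of $\vartheta_{a'}$, then $q_i=n!\,q+O(1)$ gives
$$\langle a^{(j)},\theta-\vartheta_a\rangle=\frac I{n!\,q}+O\Big(\frac1{bq}\Big)\pmod1.$$
This is at distance at least $1/(Cq)$ from the integers. So $G_a(\theta)\le e^{-q/C}\le1/T$.

For $a\in\mathcal A$ and $0\le k<s$, put $\varphi_{a,k}=G_a(\theta)F_s(\theta_0-k/s)$. There are $N=s|\mathcal A|$ of these functions. Their average is at most $1/s$ at every action, and at most $2/N$ at a cheap action.

*The rewards.* Set $\lambda=q^{-4-3/p}$ and $\epsilon=\epsilon_0q^{-4c/p}$. Define
$$f_0=-\lambda P,\qquad f_{a,k}=f_0+\epsilon\varphi_{a,k}.$$
As functions of $x$, these have frequencies at most $C\Pi q^3\le Csq^{n+3}\le W$. By (7),
$$[f_{a,k}]_p\le Cq^2(\lambda q^4)^p+C\epsilon^pq^{3c}s^{1-p}\le C/q.$$
Thus $f_{a,k}\in\mathcal F_\nu(W,B)$, by Lemma 1(b). Its maximum is $\epsilon$, and the gap of an action is $\lambda P+\epsilon(1-\varphi_{a,k})$.

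*The regret.* Let $H=\lceil s/\epsilon_0^2\rceil$. Modify the algorithm so that, after $H$ actions that are not cheap, it plays a fixed zero of $P$. For the modified algorithm, let $\mathbb P_0$ and $\mathbb P_{a,k}$ be the laws of the history under $f_0$ and $f_{a,k}$. The chain rule and $\varphi_{a,k}^2\le\varphi_{a,k}$ give
$$\frac1N\sum_{a,k}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a,k})\le\frac{\epsilon^2}2\Big(\frac Hs+\frac{2T}N\Big)\le Cq^{-8c}(1+q^{2c+7})=o(1).$$

Consider the event $\sum_t\varphi_{a,k}(x_t)>T/2$. By Markov's inequality, its $\mathbb P_0$-probability is at most $2/s$ on average over $(a,k)$. By Pinsker's inequality, its average $\mathbb P_{a,k}$-probability is also $o(1)$.

Outside this event, the original algorithm either plays $H$ actions that are not cheap, or agrees with the modified algorithm and loses at least $\epsilon T/2$. By (7), its average regret is at least
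$$\tfrac12\min\{\lambda q^{-6}H,\ \epsilon T/2\}\ge\frac{\epsilon_0T\,q^{-4c/p}}C\ge\frac{\sqrt{WT}\;T^{-4/(pc)}}C.$$
Since $c$ is arbitrary, the lower bound follows. ∎

### B.3 Proofs of Theorem 4 and Corollary 5

Fix $n_0\ge T^{2/3}$ and put $n_*=n_0+TS_f(n_0^{-1/2})$. We show that $\mathbb E[R_T]\le C\ell^3n_*$. Since $R_T\le2T$, we may assume $n_*\le T/6$.

Let $\bar n$ be the first phase parameter with $\bar n\ge n_*$. Then $\bar n\le2n_*$. Since $S_f$ is nondecreasing,
$$S_f(\bar n^{-1/2})\le\bar n/T\le1/3.\tag{8}$$
For the analysis, let the phases up to $\bar n$ run past the horizon if necessary.

A phase has at most $C\ell$ test levels, each using at most $C\ell^2/u$ rounds. Since $n\ge T^{2/3}$, we have $1/u=T/\sqrt n\le n$. These phases therefore use at most $C\ell^3\bar n$ rounds in total.

**The good event.** In each phase write $r=f-g$. For $A$ large enough, the following statements hold in all phases up to $\bar n$, with probability at least $1-1/T$.

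- (i) $|\tilde f(\omega)-\hat f(\omega)|\le\tau$ for all $\omega\in\Omega$.
- (ii) At level $\beta$, each average reward is within $\beta$ of the value of $f$.
- (iii) If $\{|r|>3\beta\}$ has volume at most $u/\beta^2$, it contains at most a fraction $2u/\beta^2$ of the level-$\beta$ points.
- (iv) If $\{|r|>5\beta\}$ has volume greater than $4u/\beta^2$, it contains more than a fraction $2u/\beta^2$ of them.

Statements (i) and (ii) are sub-Gaussian tail bounds. Statements (iii) and (iv) are multiplicative Chernoff bounds, conditionally on $g$. Each individual bound fails with probability at most $4e^{-c_0A\ell}$ for an absolute constant $c_0>0$, so a union bound applies. The failure event contributes at most $2$ to the expected regret.

By (i), a retained coefficient has $|\hat r(\omega)|\le\tau<|\hat f(\omega)|$. Every other coefficient, including those outside $\Omega$, has $|\hat r(\omega)|=|\hat f(\omega)|\le3\tau$. Thus
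$$|\hat r(\omega)|\le\min\{|\hat f(\omega)|,3\tau\}\quad\text{for all }\omega.\tag{9}$$

**The algorithm commits by phase $\bar n$.** In that phase, (8) and (9) give
$$\|r\|_\infty\le3S_f(\tau)\le1,\qquad\|r\|_2^2\le9\tau S_f(\tau)\le9u.$$
So $\|g\|_\infty\le2$, and $\{|r|>3\beta\}$ has volume at most $u/\beta^2$. By (ii), every flagged point lies in this set. By (iii), the test is passed.

**Any committed estimate is accurate.** Suppose the algorithm commits in a phase $n\le\bar n$. By (ii), every sampled point with $|r|>5\beta$ is flagged. By (iv), the set $\{|r|>5\beta\}$ then has volume at most $4u/\beta^2$, at every level.

The smallest level satisfies $\beta^2<4u$, and $\|r\|_\infty\le3$. Summing over the bands $5\beta<|r|\le10\beta$ gives
$$\|r\|_2^2\le100u+\sum_\beta100\beta^2\cdot\frac{4u}{\beta^2}\le C\ell\frac{\sqrt n}T.$$

Put $\bar\tau=\bar n^{-1/2}$. By (9), every coefficient satisfies
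$$|\hat r(\omega)|\le|\hat r(\omega)|^2/\bar\tau+\min\{|\hat f(\omega)|,\bar\tau\}.$$
Summing, and using Parseval's identity and (8),
$$\|r\|_\infty\le\frac{\|r\|_2^2}{\bar\tau}+S_f(\bar\tau)\le C\ell\frac{\sqrt{n\bar n}}T+\frac{\bar n}T\le C\ell\frac{\bar n}T.$$
A maximiser of $g$ has gap at most $2\|r\|_\infty$. The committed rounds therefore cost at most $C\ell\bar n$. Adding the cost of exploration proves Theorem 4. ∎

**Proof of Corollary 5.** Let $f\in\mathcal F_\nu(W,B)$. Its Fourier series converges absolutely. Outside $\Omega$ the permutation is the identity, so
$$|\hat f(\omega)|\le BT^{-\nu-d/2}\le T^{-1/2}$$
once $T^\nu\ge B$. Smaller horizons are absorbed into the constant.

Apply Theorem 4 with $n=T^\rho\ge T^{2/3}$. By Lemma 1(a),
$$n+TS_f(n^{-1/2})\le T^\rho+CB^pT^{1-\rho(1-p)/2}=(1+CB^p)T^\rho.$$
This proves the upper bound, which is $T^{\rho+o(1)}$ when $\log W=T^{o(1)}$. If also $\log W/\log T\to\infty$, then Theorem 2 applies for every $\eta>0$ and gives the matching lower bound. ∎
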